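Claude

*Autonomous unpublished manuscript*

Research article

# A short convergence proof, under corrected assumptions, for the partial symmetric regularized ADMM for non-convex split feasibility problems

**Abstract:** Zhao, Li, Pan and Tan stated global convergence, strong convergence and convergence rates for a partial symmetric regularized ADMM applied to the problem $x\in C$, $Ax\in Q$. We show by exact cycles that their two convergence theorems are false as printed. We then give a short proof of their conclusions, including the rates, under corrected assumptions: $Q$ lies in the range of $A$, the least positive singular value of $A$ replaces $\|A\|$, and a lost factor of the penalty parameter is restored. For convergence of the whole sequence we also require the KL property at one cluster point, and that $A$ be one-to-one on $C$. The latter holds whenever the $x$-subproblem is uniquely solvable for all data. The rates require a desingularizing function of power type. The proof uses one descent computation and one decreasing scalar sequence.

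**Keywords:** non-convex split feasibility problems; alternating direction method of multipliers; KL property; convergence rate; counterexample

**Mathematics Subject Classification:** 47J25, 65K10, 90C26

## 1. Introduction

Given non-empty closed sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and a non-zero matrix $A\in\mathbb R^{m\times n}$, the split feasibility problem asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

The convex case goes back to Censor and Elfving [1]. For convex $C$ and non-convex $Q$, Gibali et al. [2] considered the model

$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax=y. \tag{1.2}$$

Zhao et al. [3] applied to (1.2) a partial symmetric regularized alternating direction method of multipliers (PSRADMM). Their Theorems 1–3 assert that the cluster points of a bounded run are critical, that the run converges under the Kurdyka–Łojasiewicz (KL) property, and that the KL exponent gives its rate.

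Non-convex ADMM with two multiplier updates was studied earlier by Wu et al. [4] and by Jian et al. [5], whose approach [3] follows. Bai et al. [6] analyzed an accelerated variant using a range condition and the least positive singular value, as we do. Themelis and Patrinos [7] simplified the theory through the Douglas–Rachford envelope, for a scheme with one relaxation factor and no proximal term.

The passage from a descent inequality and a subgradient bound to convergence is due to Attouch and Bolte [8] and Attouch et al. [9], who already need the KL property at only one cluster point. Bolte et al. [10] gave a version based on a uniform KL inequality. The shortest treatment we know is that of Lewis and Tian [11], whose global theorem also uses the uniform inequality.

The theorems of [3] cannot be proved as printed. Formulas (3.6) and (3.12) of that paper use $\|Az\|=\|A\|\|z\|$ and $\|A^Tz\|=\|A\|\|z\|$, and both hold identically only for multiples of orthogonal matrices. Its formula (3.14) also loses a factor $\beta$, and this error passes into its assumptions. Examples 1 and 2 below satisfy every printed assumption, yet cycle between two non-critical points.

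We therefore prove the conclusions of [3] under the corrections listed in the abstract. Section 5 shows that none of the corrections can be omitted. For multiples of orthogonal matrices, the only change is the restored factor $\beta$. The proof keeps the general scheme of [8,9] and is simpler in three places.

1. **Descent.** Three of the four updates are handled by one convexity inequality. One application of cocoercivity bounds the multiplier step for either sign of $1-s$. Neither the threshold $\beta_0$ of [3] nor semi-algebraicity is needed.
2. **Cluster points.** The augmented Lagrangian is continuous on its closed domain, so criticality follows directly from the subgradient bound, as in [10,11]. This removes Lemmas 3 and 5 of [3], its semicontinuity argument and its limit of half-step multipliers.
3. **Convergence and rates.** We add the distance to a cluster point to the potential of Lewis and Tian [11, proof of Theorem 5.4]. The sum has lower limit zero and decreases once it is small, so it tends to zero. This replaces both the uniform KL lemma used in [3,10,11] and the induction on partial sums in [9]. The rates then follow from one elementary limit, with no cited recursion lemma.

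Section 2 lists the standard facts used. Section 3 proves convergence, Section 4 derives the rates, and Section 5 contains the counterexamples.

## 2. Preliminaries

Throughout, $C$ is convex, $P_C$ is the projection onto $C$, and $d_C(x)=d(x,C)$. The indicator function of $Q$ is $\delta_Q$, and $\|y\|_G^2=y^TGy$. Let $\sigma$ be the least positive singular value of $A$, so that

$$\|A^Tp\|\ge\sigma\|p\|\qquad\text{for all }p\in\operatorname{Im}A. \tag{2.1}$$

The function $f=d_C^2$ is convex, with $\nabla f(x)=2(x-P_Cx)$. Let $L>0$ be a Lipschitz constant of $\nabla f$; one may always take $L=2$. The gradient of such a function is cocoercive [12, Theorem 2.1.5]:

$$\|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),x-x'\rangle. \tag{2.2}$$

For a proper lower semi-continuous function $g$, let $\partial g$ be the limiting subdifferential and $\operatorname{crit}g=\{z:0\in\partial g(z)\}$. We use three basic properties [13, Chapters 8 and 10].

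1. Minimizers of $g$ belong to $\operatorname{crit}g$.
2. If $h$ is continuously differentiable, then $\partial(g+h)=\partial g+\nabla h$.
3. If $z^j\to z$, $g(z^j)\to g(z)<+\infty$ and $d(0,\partial g(z^j))\to0$, then $z\in\operatorname{crit}g$.

**Definition 1.** [9] (KL property) The function $g$ has the KL property at $z^*$ if there are $\varepsilon,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(g(z)-g(z^*))\,d(0,\partial g(z))\ge1$$

whenever $\|z-z^*\|<\varepsilon$ and $0<g(z)-g(z^*)<\eta$.

## 3. Non-convex split feasibility problems

For $\omega=(x,y,\lambda)$ and $\beta>0$, the augmented Lagrangian of (1.2) is

$$L_\beta(\omega)=f(x)+\delta_Q(y)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2.$$

**Algorithm 1.** (PSRADMM [3]) Fix $\beta>0$, real numbers $\gamma,s$, a symmetric positive definite $G\in\mathbb R^{m\times m}$ and an arbitrary $\omega^0$. Generate $\omega^k=(x^k,y^k,\lambda^k)$ by

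$$y^{k+1}\in\arg\min_y\Big\{L_\beta(x^k,y,\lambda^k)+\tfrac12\|y-y^k\|_G^2\Big\}, \tag{3.1a}$$

$$\lambda^{k+\frac12}=\lambda^k-\gamma\beta(Ax^k-y^{k+1}), \tag{3.1b}$$

$$x^{k+1}\in\arg\min_x L_\beta(x,y^{k+1},\lambda^{k+\frac12}), \tag{3.1c}$$

$$\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-y^{k+1}). \tag{3.1d}$$

Below, $\{\omega^k\}$ is any sequence satisfying (3.1), and $\Omega$ is its set of cluster points. Put

$$t=\gamma+s,\qquad \kappa=t-2\gamma s,\qquad a=1-s,\qquad b=\frac{L}{\beta\sigma^2},\qquad M=\max\{|a|,|a+b|\}.$$

**Assumption 1.**

(1) $Q\subseteq\operatorname{Im}A$. This is automatic if $A$ has full row rank.

(2) $t>0$, $\ \kappa>4M^2$ and $t\lambda_{\min}(G)>4\beta a^2$.

**Remark 1.** In this notation, [3] assumes that $C$ and $Q$ are semi-algebraic and that

$$\begin{gathered}t>0,\qquad \kappa>6a^2,\qquad(\kappa-6a^2)\beta^2>t\beta+6,\qquad t\lambda_{\min}(G)>8\beta a^2,\\ \delta_1:=\frac{\beta\|A\|^2-L}{2}-\frac{4(L+a\beta\|A\|^2)^2+s\gamma\beta\|A\|^4}{t\beta\|A\|^2}>0.\end{gathered} \tag{3.2}$$

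Replace $\|A\|$ by $\sigma$, and replace $s\gamma\beta$ by $s\gamma\beta^2$, which is what the middle line of [3, (3.14)] yields. Then

$$\delta_1=\frac{\beta\sigma^2}{2t}\big(\kappa-tb-8(a+b)^2\big).$$

So the corrected conditions (3.2) give $\kappa>6M^2$ and imply Assumption 1(2). Our results therefore cover the whole corrected parameter range of [3].

**Remark 2.** In [3], step (3.1c) is written as an equality, which presupposes a unique minimizer. Uniqueness for all data forces $A$ to be one-to-one on $C$. Indeed, if $x,x'\in C$ and $Ax=Ax'$, then both points solve (3.1c) when $y^{k+1}+\lambda^{k+\frac12}/\beta=Ax$. We state this condition wherever it is needed.

We measure a step by

$$D_k=\big(\|A(x^k-x^{k-1})\|^2+\|y^k-y^{k-1}\|^2\big)^{1/2}.$$

In the next two proofs, $k\ge1$ is fixed and

$$e=Ax^k-y^{k+1},\quad r=Ax^{k+1}-y^{k+1},\quad u=r-e,\quad v=y^{k+1}-y^k,\quad w=\gamma e+sr.$$

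Thus $\lambda^{k+1}=\lambda^k-\beta w$ and $D_{k+1}^2=\|u\|^2+\|v\|^2$.

**Lemma 1.** Under Assumption 1, there is $\delta>0$ such that

$$L_\beta(\omega^k)-L_\beta(\omega^{k+1})\ge\delta D_{k+1}^2\qquad(k\ge1). \tag{3.3}$$

*Proof.* Optimality in (3.1c), together with (3.1d), gives

$$\nabla f(x^j)=A^T\big(\lambda^j-a\beta(Ax^j-y^j)\big)\qquad(j\ge1). \tag{3.4}$$

Hence $\nabla f(x^{k+1})-\nabla f(x^k)=\beta A^Tp$, where $p=-w-a(u-v)$ lies in $\operatorname{Im}A$ by Assumption 1(1). By (2.1) and (2.2), $\|p\|^2\le b\langle p,u\rangle$, that is, $\|p-\frac b2u\|\le\frac b2\|u\|$. Since $\frac b2+|a+\frac b2|=M$, we obtain

$$\|w\|=\big\|(p-\tfrac b2u)+(a+\tfrac b2)u-av\big\|\le M\|u\|+|a|\|v\|. \tag{3.5}$$

Next, $f$ is convex and $\nabla f(x^{k+1})=A^T(\lambda^k-\beta(\gamma e+r))$. Therefore

$$\begin{aligned}
&L_\beta(x^k,y^{k+1},\lambda^k)-L_\beta(\omega^{k+1})\\
&\quad\ge\langle\lambda^k-\beta(\gamma e+r),e-r\rangle-\langle\lambda^k,e\rangle+\langle\lambda^k-\beta w,r\rangle+\tfrac\beta2(\|e\|^2-\|r\|^2)\\
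&\quad=\beta\big(\tfrac12\|u\|^2-\gamma\|e\|^2-s\|r\|^2\big)=\frac{\beta}{2t}\big(\kappa\|u\|^2-2\|w\|^2\big),
\end{aligned}$$

where the last step uses the identity $t(\gamma\|e\|^2+s\|r\|^2)=\|w\|^2+\gamma s\|u\|^2$. By (3.1a),

$$L_\beta(\omega^k)-L_\beta(x^k,y^{k+1},\lambda^k)\ge\tfrac12\|v\|_G^2.$$

Add these two inequalities and use $\|w\|^2\le2M^2\|u\|^2+2a^2\|v\|^2$ to get

$$L_\beta(\omega^k)-L_\beta(\omega^{k+1})\ge\frac{\beta(\kappa-4M^2)}{2t}\|u\|^2+\frac{t\lambda_{\min}(G)-4\beta a^2}{2t}\|v\|^2.$$

Both coefficients are positive by Assumption 1(2). □

**Lemma 2.** Under Assumption 1, there is $\tau>0$ such that, for all $k\ge1$,

$$d(0,\partial L_\beta(\omega^{k+1}))\le\tau D_{k+1}, \tag{3.6}$$

and, if $A$ is one-to-one on $C$,

$$\|\omega^{k+1}-\omega^k\|\le\tau D_{k+1}. \tag{3.7}$$

*Proof.* By (3.5), the vectors $w$, $p=-w-a(u-v)$ and $r=(w+\gamma u)/t$ are $O(D_{k+1})$, with constants independent of $k$. Optimality in (3.1a) gives $\beta e-\lambda^k-Gv\in\partial\delta_Q(y^{k+1})$. Together with (3.4), this shows that

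$$\big(s\beta A^Tr,\ -\beta(w+u)-Gv,\ -r\big)\in\partial L_\beta(\omega^{k+1}),$$

which proves (3.6).

For (3.7), only $x^{k+1}-x^k$ remains to be bounded. Since $x=P_Cx+\frac12\nabla f(x)$, we have $x^{k+1}-x^k=z+\frac\beta2A^Tp$ with $z\in C-C$. The set $C-C$ is convex and symmetric, so its span consists of multiples of its elements. Hence $A$ is one-to-one on this span, and

$$\|z\|=O(\|Az\|)=O\big(\|u-\tfrac\beta2AA^Tp\|\big)=O(D_{k+1}).\qquad\square$$

**Theorem 1.** (Global convergence) Let Assumption 1 hold.

(1) If $\{\omega^k\}$ is bounded, then $\Omega$ is non-empty and compact, and $d(\omega^k,\Omega)\to0$.

(2) If $\omega^*\in\Omega$, then $L_\beta(\omega^*)=\lim_kL_\beta(\omega^k)=\inf_{k\ge1}L_\beta(\omega^k)$ and $D_k\to0$.

(3) $\Omega\subseteq\operatorname{crit}L_\beta$.

*Proof.* Statement (1) holds for every bounded sequence. For $k\ge1$, the iterates lie in the closed set $\mathbb R^n\times Q\times\mathbb R^m$, on which $L_\beta$ is finite and continuous. If $\omega^*\in\Omega$, the non-increasing sequence $\{L_\beta(\omega^k)\}_{k\ge1}$ thus has a subsequence tending to $L_\beta(\omega^*)$, and so it decreases to that value. Now (3.3) gives $D_k\to0$, and (3.6) gives $0\in\partial L_\beta(\omega^*)$. □

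The infimum in (2) omits $k=0$ because the arbitrary point $\omega^0$ need not satisfy (3.4).

**Theorem 2.** (Strong convergence) Let Assumption 1 hold, and let $A$ be one-to-one on $C$. Suppose that $L_\beta$ has the KL property at some $\omega^*\in\Omega$, as is the case when $\{\omega^k\}$ is bounded and the property holds on $\Omega$. Then

(1) $\sum_k\|\omega^{k+1}-\omega^k\|<+\infty$, and in particular $\|\omega^{k+1}-\omega^k\|\to0$;

(2) $\{\omega^k\}$ converges to the critical point $\omega^*$ of $L_\beta$.

*Proof.* Take $\varepsilon,\eta,\varphi$ from Definition 1 and put $E_k=L_\beta(\omega^k)-L_\beta(\omega^*)$. By Theorem 1, $E_k\downarrow0$ and $D_k\to0$. For $k\ge2$ so large that $E_k<\eta$, define

$$\Phi_k=D_k+\frac\tau\delta\varphi(E_k),\qquad V_k=\|\omega^k-\omega^*\|+\tau\Phi_k.$$

Then $\Phi_k\to0$ and $\liminf_kV_k=0$.

Suppose that $V_k<\varepsilon$. Then

$$\delta D_{k+1}^2\le E_k-E_{k+1}\le\tau D_k\big(\varphi(E_k)-\varphi(E_{k+1})\big).$$

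The second inequality reads $0\le0$ if $E_k=0$. Otherwise it follows from the concavity of $\varphi$, because the KL inequality and (3.6) give $\tau D_k\varphi'(E_k)\ge1$. By the arithmetic–geometric mean inequality, $2D_{k+1}\le D_k+\frac\tau\delta(\varphi(E_k)-\varphi(E_{k+1}))$, that is,

$$D_{k+1}\le\Phi_k-\Phi_{k+1}. \tag{3.8}$$

By (3.7) and the triangle inequality, $V_{k+1}\le V_k$.

Thus $V_k$ is non-increasing from the first index at which it falls below $\varepsilon$. Its lower limit is zero, so $V_k\to0$ and $\omega^k\to\omega^*$. This point is critical by Theorem 1. Finally, (3.8) now holds for all large $k$, and summing it gives

$$\|\omega^k-\omega^*\|\le\sum_{j\ge k}\|\omega^{j+1}-\omega^j\|\le\tau\Phi_k. \tag{3.9}$$

This proves (1). □

## 4. Convergence rate analysis

By (3.9), it is enough to estimate $\Phi_k$.

**Theorem 3.** Let the hypotheses of Theorem 2 hold with $\varphi(\xi)=c\xi^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.

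(1) If $\theta=0$, then $\omega^k=\omega^*$ for all large $k$.

(2) If $\theta\in(0,\frac12]$, then $\|\omega^k-\omega^*\|=O(\rho^k)$ for some $\rho\in(0,1)$.

(3) If $\theta\in(\frac12,1)$, then $\|\omega^k-\omega^*\|=O\big(k^{\frac{1-\theta}{1-2\theta}}\big)$.

*Proof.* For large $k$ with $E_k>0$, the KL inequality and (3.6) give $E_k^\theta\le c\tau D_k$. If $\theta=0$, this can hold for only finitely many $k$, because $D_k\to0$. Then $E_k=0$ eventually, and (1) follows from (3.3) and (3.7).

Let $\theta>0$ and $q=\max\{1,\frac\theta{1-\theta}\}$. Then $\Phi_k=O(D_k+D_k^{(1-\theta)/\theta})=O(D_k^{1/q})$. By (3.8), there is $\nu>0$ such that

$$\Phi_k\ge\Phi_{k+1}+\nu\Phi_{k+1}^q\qquad\text{for all large }k. \tag{4.1}$$

If $\theta\le\frac12$, then $q=1$ and (2) holds with $\rho=1/(1+\nu)$.

If $\theta>\frac12$, then $q>1$. We may assume that $\Phi_k>0$ for all large $k$, since otherwise $\Phi_k$ is eventually zero. Then $h_k=\Phi_k^{1-q}\to+\infty$, and (4.1) gives

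$$h_{k+1}-h_k\ge h_{k+1}\Big[1-\Big(1+\frac\nu{h_{k+1}}\Big)^{1-q}\Big]\longrightarrow\nu(q-1)>0.$$

So $h_k$ grows at least linearly, and $\Phi_k=O(k^{-1/(q-1)})$. As $q-1=\frac{2\theta-1}{1-\theta}$, this is (3). □

## 5. Numerical examples

All values in this section are exact. In each example $L=2$, the sets are semi-algebraic, the printed conditions (3.2) hold, and the run is bounded. The function $L_\beta$ is then semi-algebraic, and so has the KL property [9]. When $G=gI$, step (3.1a) projects

$$\hat y^k=\frac{\beta Ax^k-\lambda^k+gy^k}{\beta+g}$$

onto $Q$. Note also that every critical point of $L_\beta$ satisfies $Ax=y$.

**Example 1.** (The singular value and the range condition) Let $\alpha\in\{0,\frac13\}$ and

$$A=\operatorname{diag}(2,\alpha),\qquad C=\mathbb R\times\{0\},\qquad Q=\{(0,1),(0,-1),(1,0)\}.$$

Problem (1.1) has the solution $(\frac12,0)$. Take $\gamma=0$, $s=1$, $\beta=4$ and $G=I$. Then $t=\kappa=1$, $a=0$ and $\delta_1=6$, and (3.2) holds. Start from

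$$x^0=\Big(0,\frac{\alpha}{1+\alpha^2}\Big),\qquad y^0=(0,1),\qquad\lambda^0=\Big(0,\frac2{1+\alpha^2}\Big).$$

The point $\hat y^0=\big(0,\frac{5\alpha^2-1}{5(1+\alpha^2)}\big)$ has a negative second coordinate, so $y^1=-y^0$. The $x$-subproblem is strictly convex, with optimality conditions

$$x_1=0,\qquad 2x_2-\frac{2\alpha}{1+\alpha^2}+4\alpha(\alpha x_2+1)=0.$$

Hence $x^1=-x^0$, and (3.1d) gives $\lambda^1=-\lambda^0$. By symmetry, $\omega^k=(-1)^k\omega^0$. Since $Ax^0\ne y^0$, neither cluster point is critical. This contradicts Theorems 1(3) and 2 of [3].

For $\alpha=\frac13$ the matrix $A$ is invertible, so $\sigma$ cannot be replaced by $\|A\|$. For $\alpha=0$ we have $\sigma=\|A\|$ and $A$ is one-to-one on $C$, so Assumption 1(1) cannot be omitted.

**Example 2.** (The factor $\beta$) Let $m=n=1$ and

$$A=\tfrac12,\quad C=\{0\},\quad Q=\{-1,1\},\quad\gamma=200,\quad s=-40,\quad\beta=\tfrac1{10},\quad G=10.$$

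Then $t=160$, $a=41$ and $\kappa-6a^2=6074$. The remaining conditions in (3.2) read $60.74>22$, $1600>1344.8$ and $\delta_1=2.361875>0$. From $\omega^0=(242,1,1460)$ we obtain $\hat y^0<0$ and then

$$y^1=-1,\qquad\lambda^{\frac12}=-980,\qquad x^1=-242,\qquad\lambda^1=-1460.$$

Again $\omega^k=(-1)^k\omega^0$, and neither cluster point is critical. Thus the printed $\delta_1$ is insufficient even for scalar $A$.

**Example 3.** (Uniqueness in the $x$-subproblem) Let $A=(2\ \ 0)$, $C=\{0\}\times\mathbb R$ and $Q=\{0,1\}$, with the parameters of Example 1. Assumption 1 holds, and $x^k=(0,(-1)^k)$, $y^k=\lambda^k=0$ satisfies (3.1). The sequence does not converge, so Theorem 2 fails without the condition that $A$ be one-to-one on $C$.

## 6. Conclusions

The convergence theorems of [3] fail under their printed assumptions. Under Assumption 1, which covers the corrected parameter range, every cluster point of PSRADMM is critical. If in addition $A$ is one-to-one on $C$ and the KL property holds at one cluster point, the whole sequence converges with finite length. For desingularizing functions of power type, it converges at the rates stated in [3]. The proofs of these three theorems use only the basic facts listed in Section 2.
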